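\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Dynamical systems method for linear operator equations:\\
preconditioners that admit the discrepancy principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The flow $\dot u=-P(Au-f_\delta)$ in a Hilbert space and the corresponding
iterative scheme are stopped when the residual drops to $C\delta$, $C\ge1$.
The operators $A$ and $P$ are bounded and may have infinite rank. We assume that
residuals do not increase and that the method converges for exact data. Then
either the stopped method converges for every solution and obeys an oracle
inequality, or its worst-case error is unbounded for a generic solution. For
$C>1$ the limiting error is determined for each solution, up to a factor
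depending only on $C$. For selfadjoint nonnegative $PA$ and $AP$, with $P=0$ on
the null-space of $A^*$, convergence for all solutions with $C>1$ holds if and only
if $|A|$ is equivalent to a concave function of $PA$. For these operators an
exact criterion is also found at the critical level $C=1$.
\end{abstract}

\section{Introduction}

Consider a solvable equation
\begin{equation}\label{eq}
Au=f
\end{equation}
with a bounded linear operator $A\ne0$ acting in a real Hilbert space $H$. Let
$\N:=\N(A)$ be the null-space of $A$, and let $y\perp\N$ be the solution of least
norm. Only an element $f_\delta$ with $\|f_\delta-f\|\le\delta$ is available. Take
a bounded operator $P$, the preconditioner, and $u_0\perp\N$. A version of the
Dynamical Systems Method (DSM) and its discrete analog are
\begin{align}
\dot u_\delta(t)&=-P(Au_\delta(t)-f_\delta), & u_\delta(0)&=u_0,\label{dsm}\\
u_\delta(t+1)&=u_\delta(t)-P(Au_\delta(t)-f_\delta), & u_\delta(0)&=u_0.\label{it}
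\end{align}
In \eqref{it} a fixed step size is included in $P$. The discrepancy principle
stops either process at the first time $t_\delta$ at which
$\|Au_\delta(t)-f_\delta\|\le C\delta$.

Put $T:=PA$ and $Q:=AP$. Hoang and Ramm \cite[Theorems 3 and 5]{HR} prove that
$u_\delta(t_\delta)\to y$ as $\delta\to0$ if $1<C<2$, $T$ and $Q$ are selfadjoint
and nonnegative, $\N(T)=\N$, $T$ has \emph{finite rank}, and, for \eqref{it},
$\|T\|,\|Q\|<2$. They also indicate an extension to compact $T$ when the Fourier
coefficients of $u_0-y$ decay fast enough.

For infinite rank, convergence is known for particular classes of $P$.
Vainikko's theory \cite{V82,VV} covers $P=A^*$, $P=(A^*A+aI)^{-1}A^*$ and similar
functions of $A^*A$, as well as $P=I$ with $A=A^*\ge0$. The level $C=1$ is studied
in that framework in \cite{V83}. General source conditions are treated in
\cite{NST,M}, and oracle inequalities in \cite{RH}. Plato \cite{P} and Plato and
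H\"amarik \cite{PH} treat $P=I$ in Banach spaces under sectorial resolvent
conditions. The principle in \cite{R} concerns a different, nonautonomous flow.
We know of no earlier description of the set of all $P$ for which the discrepancy
principle works.

The results below hold for both \eqref{dsm} and \eqref{it}. In 1) and 2) we assume
only that residuals do not increase and that the method converges for exact
data. In 3) and 4) we keep the hypotheses of \cite{HR} on $T$ and $Q$, except for
the finite rank.

1) For $C>1$ and each $y$, the limiting worst-case error lies between $L/(C+1)$ and
$L/(C-1)$, with an explicit $L\in[0,\infty]$ (Theorem \ref{t1}). In the setting of
\cite{HR} one has $L=0$.

2) For $C\ge1$, either the principle converges for all $y$ and satisfies an
oracle inequality, or its worst-case error is unbounded for all $y$ in a dense
$G_\delta$ set (Theorem \ref{t2}).

3) Let $P=0$ on $\N(A^*)$ and $C>1$. Convergence for all $y$ holds exactly when
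$\|Ax\|\asymp\|\phi(T)x\|$ on $\N^\perp$ for a positive concave $\phi$. In that case
all H\"older rates have the optimal order (Theorem \ref{t3}). If the range $R(A)$ is
not closed, some such $P$ violates the condition (Corollary \ref{c1}). So the
finite-rank hypothesis cannot simply be deleted.

4) For $P=0$ on $\N(A^*)$ and $C=1$ we give an exact spectral criterion
(Theorem \ref{t4}). If the spectrum of $|A|$ accumulates at zero without very large
gaps, the criterion says that $P$ differs from $A^*$ by a factor of logarithmic
type (Theorem \ref{t5}).

The convergence statements for the classical choices of $P$ listed above are
recovered here and are not claimed as new. Section 2 contains the theorems and
their proofs, and Section 3 contains examples.

\section{Formulation and results}

The two processes are treated together. For \eqref{dsm} put
$$
J=[0,\infty),\quad S_t=e^{-tT},\quad V_t=e^{-tQ},\quad R_t=P\int_0^tV_s\,ds,
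$$
and for \eqref{it} put
$$
J=\{0,1,\dots\},\quad S_t=(I-T)^t,\quad V_t=(I-Q)^t,\quad R_t=P\sum_{s=0}^{t-1}V_s .
$$
All times belong to $J$. From $AT=QA$ and $TP=PQ$ one gets $AS_t=V_tA$,
$AR_t=I-V_t$ and $R_tA=I-S_t$. Denote
$$
w:=u_0-y\in\N^\perp,\qquad \eta:=f_\delta-f,\qquad v(t):=Au_\delta(t)-f_\delta .
$$
Then
\begin{equation}\label{rep}
u_\delta(t)-y=S_tw+R_t\eta,\quad v(t)=V_t(Aw-\eta),\quad u_\delta(t)-u_0=-R_tv(0).
\end{equation}
These formulas hold for any initial value in $H$, so they may be restarted at any
time. The signs $\lesssim$ and $\asymp$ denote one-sided and two-sided inequalities
up to positive constant factors.

\subsection{Exact data}

We use two sets of hypotheses.

\medskip\noindent
{\bf Assumption A.} {\it $\|V_t\|\le1$ for all $t$, and $S_tw\to0$ as $t\to\infty$ for
every $w\in\N^\perp$.}

\medskip\noindent
{\bf Assumption B.} {\it $T=T^*\ge0$, $Q=Q^*\ge0$, $\N(T)=\N$, and, for the scheme
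\eqref{it}, $\|T\|<2$.}

\medskip
By \eqref{rep}, Assumption A means that residuals never increase and that the method
tends to $y$ for exact data. Since $S_t=I$ on $\N$, this assumption and the
Banach--Steinhaus theorem give
\begin{equation}\label{lip}
M:=\sup_t\|S_t\|<\infty,\qquad \|R_t-R_s\|\le\|P\|\,|t-s|.
\end{equation}

Suppose now that Assumption B holds. Let $A=U|A|$ be the polar decomposition, so
that $U$ maps $\N^\perp$ isometrically onto $\N(A^*)^\perp$. Taking adjoints in $AT=QA$
gives $TA^*=A^*Q$, whence $TA^*A=A^*QA=A^*AT$. Thus $|A|$ and $T$ commute. Their
restrictions to $\N^\perp$ are injective, so the joint spectral measure $F$ of these
restrictions is carried by the open quadrant $(0,\infty)^2$.

Let $\Sigma$ be the support of $F$ in this quadrant. Its points are written
$(\sigma,\lambda)$, where $\sigma$ corresponds to $|A|$ and $\lambda$ to $T$. A bounded
continuous function on $\Sigma$ is identified with the operator it defines in
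$\N^\perp$. The norm of this operator is the supremum of the modulus of the function.
A prime marks the value of a function at a second point $(\sigma',\lambda')\in\Sigma$.

Let $r_t=e^{-t\lambda}$, $c=1$ for \eqref{dsm}, and $r_t=(1-\lambda)^t$, $c=1-\|T\|/2$ for
\eqref{it}. Then
\begin{equation}\label{r1}
r_t\ge1-t\lambda,\qquad |r_t|\le e^{-ct\lambda}\qquad\text{on }\Sigma.
\end{equation}
For \eqref{it} the first inequality follows from
$1-r_t=\lambda\sum_{s<t}(1-\lambda)^s$. The second is clear for $\lambda\le1$, and for
$\lambda>1$ one has $\lambda-1\le1-2c\le e^{-c\lambda}$. With $b:=(1-e^{-c})^{-1}$,
inequalities \eqref{r1} imply
\begin{equation}\label{r2}
b^{-1}\min(1,t\lambda)\le1-r_t\le2\min(1,t\lambda).
\end{equation}
Let $P_0$ be the restriction of $P$ to $\N(A^*)$. It is zero if $R(A)$ is dense, and
also if $P=GA^*$ or $P=GU^*$ for some operator $G$.

\begin{lem}\label{l1}
Let Assumption B hold. Then $\lambda\le\|P\|\sigma$ on $\Sigma$. If $z,\xi\in\N^\perp$,
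$\eta_0\in\N(A^*)$ and $\eta=U\xi+\eta_0$, then
\begin{equation}\label{model}
V_t(Az-\eta)=Ur_t(\sigma z-\xi)-\eta_0,\qquad
R_t\eta=\frac{1-r_t}{\sigma}\,\xi+tP_0\eta_0,
\end{equation}
and in each formula the two terms are orthogonal. Assumption A holds, and
\begin{equation}\label{norms}
\|R_t\|=\max\Big(\sup_\Sigma\frac{1-r_t}{\sigma},\ t\|P_0\|\Big),\qquad
\|AS_t\|=\sup_\Sigma\sigma|r_t|.
\end{equation}
\end{lem}

\begin{proof}
The first claim follows from $\|Tx\|\le\|P\|\,\||A|x\|$. The range of $|A|$ is dense in
$\N^\perp$. Therefore the identities $QU|A|=AT=UT|A|$ and $R_tU|A|=I-S_t$ show that
$QU=UT$ and $R_tU=(1-r_t)/\sigma$ on $\N^\perp$. Next, $Q=Q^*=P^*A^*$ vanishes on
$\N(A^*)$. Hence $V_t\eta_0=\eta_0$ and $R_t\eta_0=tP_0\eta_0$. Also
$AP_0\eta_0=Q\eta_0=0$, so $P_0\eta_0\in\N$. This proves \eqref{model} and the
orthogonality, and \eqref{norms} follows. Assumption A follows from \eqref{model},
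\eqref{r1} and dominated convergence.
\end{proof}

\subsection{Noisy data}

Let Assumption A hold and fix $C\ge1$. The function $d(t):=\|v(t)\|$ is nonincreasing,
and by \eqref{rep}
\begin{equation}\label{d}
\big|\,d(t)-\|AS_tw\|\,\big|\le\|\eta\|,\qquad \lim_{t\to\infty}d(t)\le\|\eta\|.
\end{equation}
Put $t_\delta:=\min\{t\in J: d(t)\le C\delta\}$. This time is finite if $\|\eta\|<C\delta$,
and so it is always finite for $C>1$. If $C=1$ and the set is empty, we put
$t_\delta=\infty$ and read $\|u_\delta(t_\delta)-y\|$ as
$\limsup_{t\to\infty}\|u_\delta(t)-y\|$. The limiting worst-case error is
$$
E_C(w):=\limsup_{\delta\to0}\ \sup_{\|\eta\|\le\delta}\|u_\delta(t_\delta)-y\|.
$$
We call the discrepancy principle \emph{convergent} if $E_C(w)=0$ for all
$w\in\N^\perp$, that is, for all $y\perp\N$.

Part (c) of the next lemma lets us prescribe the stopping time. All our lower bounds
rest on it, so they involve finite stopping times only.

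\begin{lem}\label{l2}
Let Assumption A hold and $w\in\N^\perp$.

{\rm(a)} For \eqref{dsm}, $d$ is either constant or strictly decreasing. In particular,
if $\|\eta\|<C\delta<d(0)$, then $t_\delta$ is the only root of $d(t)=C\delta$.

{\rm(b)} If $C>1$, then $\sup_{\|\eta\|\le\delta}\|S_{t_\delta}w\|\to0$ as $\delta\to0$.

{\rm(c)} Let $C\ge1$, $t>0$ and $\|V_t(Aw-\eta)\|>C\|\eta\|$. Then arbitrarily close to
$\eta$ there is $\tilde\eta$ with the following property. For
$\delta:=\|V_t(Aw-\tilde\eta)\|/C$ one has $\|\tilde\eta\|<\delta$, and the data
$f_\delta=f+\tilde\eta$ give $t_\delta=t$.
\end{lem}

\begin{proof}
(a) The function $d^2$ is real-analytic and nonincreasing.

(b) Given $\epsilon>0$, let $s$ be the first time with $\|S_sw\|\le\epsilon$. It is enough to
show that $t_\delta\ge s$ for small $\delta$, since then $\|S_{t_\delta}w\|\le M\epsilon$. Let
$s>0$. Put $\tau=s$ for \eqref{dsm} and $\tau=s-1$ for \eqref{it}. Then $S_\tau w\ne0$. This
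vector is not in $\N$, because vectors of $\N$ are fixed by all $S_t$ while $S_tw\to0$.
For $(C+1)\delta<\|AS_\tau w\|$, inequality \eqref{d} gives $d(\tau)>C\delta$, so
$t_\delta\ge s$.

(c) The hypothesis persists for $\tilde\eta$ near $\eta$, and gives
$\|\tilde\eta\|<\delta$. It remains to ensure that $d(s)>d(t)$ for $s<t$. For \eqref{dsm}
take $\tilde\eta=\eta$. By \eqref{d}, $d$ is not constant, and (a) applies.

For \eqref{it} one has
$$
d(t-1)^2-d(t)^2=\|B(Aw-\tilde\eta)\|^2,\qquad B:=(I-V_1^*V_1)^{1/2}V_{t-1}.
$$
If $B=0$, then $\|V_sg\|$ is constant in $s\ge t-1$ for every $g$. For $g=Aw-\eta$ this
contradicts \eqref{d} and the hypothesis. Hence $\N(B)$ has no interior points, and we
choose $\tilde\eta$ with $Aw-\tilde\eta\notin\N(B)$.
\end{proof}

\subsection{Discrepancy principle}

Define
$$
L(w):=\limsup_{t\to\infty}\|R_t\|\,\|AS_tw\|,\qquad
\kappa:=\sup_t\|R_t\|\,\|AS_t\|,\qquad \rho(s):=\max_{t\le s}\|R_t\|.
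$$

\begin{thm}\label{t1}
Let Assumption A hold and $C>1$. Then for every $w\in\N^\perp$
\begin{equation}\label{two}
\frac{L(w)}{C+1}\le E_C(w)\le\frac{L(w)}{C-1}.
\end{equation}
In particular, $E_C(w)=0$ if and only if $L(w)=0$.
\end{thm}

\begin{proof}
The upper bound follows the usual argument (cf.\ \cite{V82,HR}), with $\|R_t\|$ left
unestimated. Fix $\tau>0$. If $t_\delta>0$, take $t\in J$ with $t<t_\delta\le t+1$. By
\eqref{d}, $(C-1)\delta<\|AS_tw\|$. Considering separately $t\le\tau$ and $t>\tau$ and
using \eqref{lip}, one gets
$$
\|R_{t_\delta}\eta\|\le\delta\|P\|+\delta\|R_t\|
\le\delta\|P\|(1+\tau)+\frac1{C-1}\sup_{s>\tau}\|R_s\|\,\|AS_sw\|.
$$
The resulting bound is trivial if $t_\delta=0$. Use \eqref{rep} and Lemma \ref{l2}(b), let
$\delta\to0$, and then let $\tau\to\infty$.

For the lower bound assume $L(w)>0$. Choose $t_n\to\infty$ such that
$a_n:=\|AS_{t_n}w\|>0$ and $a_n\|R_{t_n}\|\to L(w)$. Choose $\eta_n$ with
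$$
\|\eta_n\|<\frac{a_n}{C+1},\qquad \|R_{t_n}\eta_n\|\to\frac{L(w)}{C+1}.
$$
Then $\|V_{t_n}(Aw-\eta_n)\|\ge a_n-\|\eta_n\|>C\|\eta_n\|$. Apply Lemma \ref{l2}(c), with a
change of $\eta_n$ so small that the displayed relations are kept. The principle then
stops at $t_n$ for a noise level $\delta_n\le2a_n$, and $a_n\to0$. The error is at least
$\|R_{t_n}\eta_n\|-\|S_{t_n}w\|$, which tends to $L(w)/(C+1)$.
\end{proof}

If Assumption B holds and $T$ has finite rank, then $\|AS_tw\|$ decays exponentially,
while $\|R_t\|\le t\|P\|$. So $L(w)=0$, and Theorem \ref{t1} with Lemma \ref{l2}(a) contains
Theorems 3 and 5 of \cite{HR}.

The next theorem includes the level $C=1$.

\begin{thm}\label{t2}
Let Assumption A hold and $C\ge1$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] The discrepancy principle is convergent.
\item[\rm(ii)] The set $\{w:E_C(w)<\infty\}$ is not meager in $\N^\perp$.
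\item[\rm(iii)] There is $K$ such that, for all $t\in J$ and $z,\eta\in H$,
\begin{equation}\label{key}
\|V_t(Az-\eta)\|>C\|\eta\|\quad\Longrightarrow\quad\|R_t\eta\|\le K(\|z\|+\|\eta\|).
\end{equation}
\item[\rm(iv)] There is $K_1$ such that, for all $w\in\N^\perp$, $\delta>0$ and
$\|\eta\|\le\delta$,
\begin{equation}\label{oracle}
\|u_\delta(t_\delta)-y\|\le K_1\inf_{s\in J}\big(\|S_sw\|+\delta\rho(s)+\delta\big).
\end{equation}
\end{enumerate}
If $C>1$, they are also equivalent to $\kappa<\infty$.
\end{thm}

\begin{proof}
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are clear.

(ii)$\Rightarrow$(iii). We adapt the Baire category proof of the Banach--Steinhaus
theorem. Suppose (iii) fails. Projecting $z$ onto $\N^\perp$ and rescaling, we find $t_n$,
$z_n\in\N^\perp$ and $\eta_n$ such that
$$
\|z_n\|+\|\eta_n\|\to0,\quad \|R_{t_n}\eta_n\|\to\infty,\quad
\|V_{t_n}(Az_n-\eta_n)\|>C\|\eta_n\|.
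$$
By \eqref{lip}, $t_n\to\infty$. Let $G_m$ be the set of $w\in\N^\perp$ such that
$$
\|V_{t_n}(Aw\mp\eta_n)\|>C\|\eta_n\|
$$
for some $n\ge m$ and some choice of the sign. This set is open. For any
$w\in\N^\perp$ and $n\ge m$, the triangle inequality gives
$$
\max_\pm\|V_{t_n}Aw\pm V_{t_n}(Az_n-\eta_n)\|\ge\|V_{t_n}(Az_n-\eta_n)\|>C\|\eta_n\|.
$$
So one of the vectors $w\pm z_n$ lies in $G_m$, and $G_m$ is dense.

Let $w\in\bigcap_mG_m$. For infinitely many $n$, Lemma \ref{l2}(c) gives a noise
$\tilde\eta_n$ and a level $\delta_n$ for which the principle stops at $t_n$. We take
$\tilde\eta_n$ so close to $\pm\eta_n$ that $\tilde\eta_n\to0$ and
$\|R_{t_n}\tilde\eta_n\|\to\infty$. Then
$\delta_n\le\|AS_{t_n}w\|+\|\tilde\eta_n\|\to0$, and the error tends to infinity by
\eqref{rep}. Thus $E_C=\infty$ on a dense $G_\delta$ set, and (ii) fails.

(iii)$\Rightarrow$(iv). As is customary for such inequalities (cf.\ \cite{PH,RH}), we
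compare $t_\delta$ with an arbitrary $s\in J$. Put $z:=u_\delta(s)-y$, so that
$\|z\|\le\|S_sw\|+\delta\rho(s)$. If $t_\delta\le s$, then
$u_\delta(s)-u_\delta(t_\delta)=-R_{s-t_\delta}v(t_\delta)$, and so
$$
\|u_\delta(t_\delta)-y\|\le\|z\|+C\delta\rho(s).
$$
If $t_\delta>s$, restart \eqref{rep} at $s$:
$$
u_\delta(t)-y=S_{t-s}z+R_{t-s}\eta,\qquad v(t)=V_{t-s}(Az-\eta),\qquad t\ge s.
$$
For $s\le t<t_\delta$ one has $\|v(t)\|>C\|\eta\|$, so $\|R_{t-s}\eta\|\le K(\|z\|+\delta)$.
If $t_\delta$ is finite, take such a $t$ with $t_\delta\le t+1$ and use \eqref{lip}.
Otherwise let $t\to\infty$. In both cases
$$
\|u_\delta(t_\delta)-y\|\le(M+K)\|z\|+(K+\|P\|)\delta .
$$
Thus (iv) holds with $K_1=M+K+C+\|P\|$.

Finally, let $C>1$. The hypothesis of \eqref{key} implies $(C-1)\|\eta\|<\|AS_tz\|$. So
$\kappa<\infty$ gives (iii) with $K=\kappa/(C-1)$. Conversely, (i) and Theorem \ref{t1}
show that the operators $\|R_t\|AS_t$, which vanish on $\N$, are pointwise bounded.
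Hence $\kappa<\infty$.
\end{proof}

Condition (iii) becomes weaker as $C$ grows. So convergence with $C=1$ implies
convergence with every $C>1$.

For $C>1$ the constant $K_1$ cannot grow more slowly than $\kappa$. Indeed, take
$\|w\|=1$ and any $t>0$ with $AS_tw\ne0$. Build the data as in the lower bound of
Theorem \ref{t1}. Then $\delta\le2\|A\|$, and \eqref{oracle} with $s=0$ gives
$$
(1+2\|A\|)K_1\ge\frac{\kappa}{C+1}-M.
$$
Consider a family of finite-rank problems for which $\|A\|$, $\|P\|$ and $M$ are bounded.
For such a family \eqref{oracle} holds with one constant if and only if $\kappa$ is
bounded.

\subsection{Discrepancy principle for selfadjoint $T$ and $Q$}

\begin{thm}\label{t3}
Let Assumption B hold and $C>1$. If $P_0=0$, the discrepancy principle is convergent
if and only if there is a concave function $\phi:(0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{conc}
\|Ax\|\asymp\|\phi(T)x\|,\qquad x\in\N^\perp .
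\end{equation}
If $P_0\ne0$, it is convergent if and only if \eqref{conc} holds with
$\phi(\lambda)=\lambda$. Whenever it is convergent, for every $\nu>0$ and
$w\in R(|A|^\nu)$ one has
\begin{equation}\label{rate}
\sup_{\|\eta\|\le\delta}\|u_\delta(t_\delta)-y\|=O(\delta^{\nu/(\nu+1)}),\qquad\delta\to0 .
\end{equation}
\end{thm}

\begin{proof}
Since $\phi$ is continuous, \eqref{conc} means that $\sigma\asymp\phi(\lambda)$ on $\Sigma$.

\emph{Sufficiency.} A positive concave function on $(0,\infty)$ is nondecreasing, and
$\phi(\lambda)/\lambda$ is nonincreasing. Hence
$$
\min(1,t\lambda)\le\frac{\phi(\lambda)}{\phi(1/t)}\le\max(1,t\lambda),\qquad t>0.
$$
Together with \eqref{r1}, \eqref{r2} and \eqref{norms} this gives
\begin{equation}\label{jb}
\rho(t)\lesssim\frac1{\phi(1/t)},\qquad \|S_t|A|^\nu\|\lesssim\phi(1/t)^\nu .
\end{equation}
The term $t\|P_0\|$ is covered, because $1/\phi(1/t)=t$ when $P_0\neq0$. Taking $\nu=1$ we
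get $\kappa<\infty$, and Theorem \ref{t2} applies.

We derive \eqref{rate} from \eqref{oracle} and \eqref{jb}. If $\phi(0+)>0$, then $\rho$ is
bounded, and letting $s\to\infty$ gives the error $O(\delta)$. Otherwise put
$\epsilon=\delta^{1/(\nu+1)}$, and let $s$ be the least positive integer with
$\phi(1/s)\le\epsilon$. For small $\delta$ one has $s\ge2$ and
$\phi(1/s)\ge\frac12\phi(1/(s-1))>\epsilon/2$. So the error is
$O(\epsilon^\nu+\delta/\epsilon+\delta)$, which is \eqref{rate}.

\emph{Necessity.} By Theorem \ref{t2}, $\kappa<\infty$. We claim that for some $k$
\begin{equation}\label{pair}
\sigma'\min(1,\lambda/\lambda')\le k\sigma\qquad
\text{for all }(\sigma,\lambda),(\sigma',\lambda')\in\Sigma .
\end{equation}
If $\lambda'>1/4$, the left side is at most $4\|A\|\lambda\le4\|A\|\|P\|\sigma$. Otherwise
choose an integer $t$ with $1/4\le t\lambda'\le1/2$. By \eqref{r1} and \eqref{r2},
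$$
\|AS_t\|\ge\frac{\sigma'}2,\qquad \|R_t\|\ge\frac{\min(1,\lambda/\lambda')}{4b\sigma}.
$$
So the left side of \eqref{pair} is at most $8b\kappa\sigma$. This proves the claim.

Now we use a construction familiar from interpolation theory
(cf.\ \cite[Chapter 5]{BL}). Put
$$
\phi(\tau):=\inf_{(\sigma,\lambda)\in\Sigma}\sigma\Big(1+\frac\tau\lambda\Big).
$$
This function is concave, as an infimum of affine functions, and
$\phi(\tau)\ge\tau/\|P\|>0$. For $(\sigma',\lambda')\in\Sigma$ the definition gives
$\phi(\lambda')\le2\sigma'$, and \eqref{pair} gives $\phi(\lambda')\ge\sigma'/k$. This is
\eqref{conc}.

Let $P_0\ne0$. For $\lambda'\le1/4$ the same $t$ gives
$\kappa\ge t\|P_0\|\sigma'/2\ge\|P_0\|\sigma'/(8\lambda')$. For $\lambda'>1/4$ one has
$\sigma'\le4\|A\|\lambda'$. Since $\lambda'\le\|P\|\sigma'$, it follows that
$\sigma\asymp\lambda$ on $\Sigma$.
\end{proof}

The exponent in \eqref{rate} is the well-known optimal one for these source conditions
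\cite{VV}. We can now say how far the finite-rank hypothesis can be relaxed if no
condition like \eqref{conc} is imposed.

\begin{cor}\label{c1}
Let $C>1$, and consider operators $P$ satisfying Assumption B and $P_0=0$.

{\rm(a)} If $R(A)$ is closed, the principle is convergent for every such $P$.

{\rm(b)} For any $A$ and every such $P$, one has $E_C(w)=0$ for all $w\in R(T)$.

{\rm(c)} If $R(A)$ is not closed, there is such a $P$ with the following property: for each
$\alpha\in(0,1)$ some $w\in R(T^\alpha)$ has $E_C(w)=\infty$.
\end{cor}

\begin{proof}
(a) Condition \eqref{conc} holds with $\phi=1$.

(b) If $w=Tx$, $x\in\N^\perp$, then
$\|R_t\|\|AS_tw\|\le\|P\|\|A\|\,\|t\lambda r_tx\|$. This tends to zero by \eqref{r1} and
dominated convergence. Apply Theorem \ref{t1}.

(c) The spectrum of $|A|$ contains a strictly decreasing sequence $\sigma_j\to0$. Put
$\gamma=1/\|A\|$. Take a continuous $g:(0,\infty)\to(0,\gamma]$ with $g(\sigma_j)=\gamma$ for
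even $j$ and $g(\sigma_j)=\gamma e^{-1/\sigma_j}$ for odd $j$. Let $P=g(|A|)U^*$. Then
$T=g(|A|)|A|$, $\|T\|\le1$, $Q=UTU^*$ and $P_0=0$, so Assumption B holds. The points
$(\sigma_j,\lambda_j)$, $\lambda_j:=\sigma_jg(\sigma_j)$, belong to $\Sigma$.

Letting even $j$ tend to infinity in \eqref{norms}, we get $\|R_t\|\ge\gamma t$. For large
odd $j$ choose integers $t_j$ with $1/4\le t_j\lambda_j\le1/2$. Then
$$
\|R_{t_j}\|\,\|AS_{t_j}T^\alpha\|\ge\tfrac18\gamma\sigma_j\lambda_j^{\alpha-1}\to\infty .
$$
The Banach--Steinhaus theorem gives $x$ with $L(T^\alpha x)=\infty$. Apply
Theorem \ref{t1}.
\end{proof}

\subsection{Discrepancy principle with $C=1$}

Let Assumption B hold. For $t>0$ write $r=r_t$ and define
$$
D:=1-r^2,\qquad \theta:=\frac{\sigma^2r^2}{D+\sigma},\qquad
\Phi:=\frac{D}{\sigma^2}\min(D,\theta').
$$
Thus $\Phi$ depends on $t$ and on two points of $\Sigma$. Since
$D=1-r_{2t}=(1-r)(1+r)$, inequalities \eqref{r1} and \eqref{r2} give
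\begin{equation}\label{D}
b^{-1}\min(1,2t\lambda)\le D\le\min(1,2t\lambda),\qquad D/2\le1-r\le2bD .
\end{equation}

\begin{thm}\label{t4}
Let Assumption B hold and $C=1$. If $P_0=0$, the discrepancy principle is convergent if
and only if
\begin{equation}\label{crit}
\kappa_1:=\sup_{t>0}\ \sup_{\Sigma\times\Sigma}\Phi<\infty .
\end{equation}
In this case \eqref{rate} holds as well. If $P_0\ne0$, then $E_1(w)=\infty$ for every
$w\in\N^\perp$ with $S_1w\ne0$.
\end{thm}

\begin{proof}
Let $P_0=0$. We show that \eqref{crit} is equivalent to \eqref{key} with $C=1$.

\emph{Sufficiency.} Let $t>0$ and $\|V_t(Az-\eta)\|>\|\eta\|$. We may assume
$z\in\N^\perp$. Write $\eta=U\xi+\eta_0$ as in Lemma \ref{l1}. Then
$\|r(\sigma z-\xi)\|>\|\xi\|$, that is,
\begin{equation}\label{ell}
\|\sqrt D\,\xi\|^2<\|\sigma rz\|^2-2\langle z,\sigma r^2\xi\rangle .
\end{equation}
In particular $r\not\equiv0$, so $\Theta:=\sup_\Sigma\theta$ lies in $(0,\|A\|]$. On
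$\Sigma$ one has
$$
\sigma^2r^2\le\Theta(D+\sigma)\le\Theta(1+\|A\|).
$$
Multiply the first of these inequalities by $r^2\le1$. For $m:=\sigma r^2$ this gives
$m^2\le\Theta(D+m)$, and hence $m\le\sqrt{\Theta D}+\Theta$. Put
$Y:=\Theta^{-1/2}\|\sqrt D\,\xi\|$. Dividing \eqref{ell} by $\Theta$, we get
$$
Y^2\le(1+\|A\|)\|z\|^2+2\|z\|(Y+\|\xi\|).
$$
Therefore $Y\le(1+\sqrt{2+\|A\|}\,)(\|z\|+\|\xi\|)$. By \eqref{crit},
$\sigma^{-2}D\min(D,\Theta)\le\kappa_1$, so $D^2/\sigma^2\le\kappa_1(1+D/\Theta)$. Now
\eqref{model} and \eqref{D} yield
$$
\|R_t\eta\|^2\le4b^2\kappa_1(\|\xi\|^2+Y^2).
$$
This proves \eqref{key} with $K$ independent of $t$.

\emph{Necessity.} Assume \eqref{key}. Fix $t>0$ and two points of $\Sigma$. If they
coincide, or if $\theta'=0$, then $\Phi\le1$. Otherwise take disjoint discs shrinking to
$(\sigma,\lambda)$ and $(\sigma',\lambda')$, and unit vectors $x_j$, $x_j'$ in the ranges of
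the corresponding projections of $F$. Put
$$
\alpha=\min\big(1,\sqrt{\theta'/D}\,\big),\quad
\beta=\frac{\sigma'r'^2}{D'+\sigma'}\le1,\quad
z=x_j',\quad \eta=U(\alpha x_j-\beta x_j').
$$
By \eqref{model}, as $j\to\infty$ the difference $\|V_t(Az-\eta)\|^2-\|\eta\|^2$ tends to
\begin{align*}
r'^2\sigma'^2+2r'^2\sigma'\beta-D'\beta^2-D\alpha^2
&\ge r'^2\sigma'(\sigma'+\beta)-D\alpha^2\\
&=(1+\sigma')\theta'-D\alpha^2>0 .
\end{align*}
Here we used $D'\beta\le\sigma'r'^2$, $D'+r'^2=1$ and $D\alpha^2\le\theta'$. So
$\|R_t\eta\|\le3K$ for large $j$. On the other hand, by orthogonality and \eqref{D},
$$
\liminf_{j\to\infty}\|R_t\eta\|\ge\alpha\,\frac{1-r}\sigma\ge\frac{\alpha D}{2\sigma}.
$$
Hence $\Phi=\alpha^2D^2/\sigma^2\le36K^2$, and \eqref{crit} follows.

Convergence with $C=1$ implies convergence with $C=2$, and hence \eqref{jb}. So
\eqref{rate} follows from \eqref{oracle} as before.

Finally, let $P_0\ne0$ and $S_1w\ne0$. By the spectral theorem $S_tw$ is a nonzero vector
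of $\N^\perp$ for all $t$. Take $\eta_0\in\N(A^*)$ with $P_0\eta_0\ne0$, and put
$\eta=t^{-1/2}\eta_0$. Then
$$
\|V_t(Aw-\eta)\|^2=\|AS_tw\|^2+\|\eta\|^2>\|\eta\|^2,\qquad
\|R_t\eta\|=t^{1/2}\|P_0\eta_0\|.
$$
As $t\to\infty$, the first quantity tends to zero and the second to infinity.
Lemma \ref{l2}(c) gives $E_1(w)=\infty$.
\end{proof}

To make \eqref{crit} explicit, define on $\Sigma$
$$
q:=\lambda/\sigma^2,\qquad \ell:=1+\ln(\|A\|/\sigma).
$$
If $P_0=0$, then $P=qA^*$, where $q$ may be unbounded. We need a condition on the gaps in
the spectrum:
\begin{equation}\label{gap}
\text{for some $\mu\in(1,2)$ and all large $x$, the set $\ell(\Sigma)$ meets $[x,\mu x]$.}
\end{equation}
For a compact $A$ with singular values $\sigma_1\ge\sigma_2\ge\dots>0$, it holds if
$\limsup_n(\ln\sigma_{n+1}/\ln\sigma_n)<2$. This covers $\sigma_n\asymp n^{-a}$ and
$\sigma_n\asymp e^{-n^a}$ for all $a>0$.

\begin{thm}\label{t5}
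Let Assumption B hold, $P_0=0$ and $C=1$. The discrepancy principle is convergent if,
for some $p\ge0$,
\begin{equation}\label{log}
\frac q{q'}\lesssim\max\Big(\frac\ell{\ell'},\frac{\ell'}\ell\Big)^p
\qquad\text{on }\Sigma\times\Sigma .
\end{equation}
If \eqref{gap} holds, this condition is also necessary.
\end{thm}

\begin{proof}
Replacing $(A,P)$ by $(\gamma A,P/\gamma)$, $\gamma>0$, does not affect $T$, $Q$, $\ell$,
$q/q'$ or convergence. So let $\|A\|=1/e$. Then $\sigma=e^{-\ell}$ and $\ell\ge1$.

\emph{Sufficiency.} Put $x=t\lambda'$. One has $\theta'\le\sigma'$ and, by \eqref{r1},
$$
\theta'\le\frac{\sigma'^2r'^2}{1-r'^2}\le\frac{\sigma'^2}{e^{2cx}-1}
\le\frac{\sigma'^2e^{-cx}}{2cx}.
$$
Since $D\le\min(1,2t\lambda)$, we obtain three bounds:
$$
\Phi\le\frac{\sigma'}{\sigma^2},\qquad
\Phi\le\frac{q}{q'}\,\frac{e^{-cx}}c,\qquad
\Phi\le\frac{D^2}{\sigma^2}\le4x^2\Big(\frac q{q'}\Big)^2\frac{\sigma^2}{\sigma'^4}.
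$$
If $\ell'\ge2\ell$, the first gives $\Phi\le1$. If $\ell/4\le\ell'\le2\ell$, the second and
\eqref{log} give $\Phi\lesssim1$. If $\ell'\le\ell/4$, the product of the second and the
third gives $\Phi^2\lesssim x^2e^{-cx}\ell^{3p}e^{-\ell}\lesssim1$. Thus \eqref{crit} holds.

\emph{Necessity.} Assume \eqref{gap} and convergence. Then \eqref{crit} holds. So does
\eqref{pair}, because the principle is also convergent with $C=2$.

First, $\ln q$ is bounded on each set where $\ell$ is bounded. Indeed, given
$\epsilon>0$, use \eqref{gap} to fix a point of $\Sigma$ with $k\sigma<\epsilon$. By
\eqref{pair}, every point with $\sigma'\ge\epsilon$ satisfies $\lambda<\lambda'\le\|T\|$.

Secondly, fix $\mu_1\in(\mu,2)$. We claim that $q/q'$ is bounded over all pairs with
$\mu_1^{-1}\le\ell/\ell'\le\mu_1$. Suppose $q/q'\to\infty$ along a sequence of such pairs.
By the first step $\ell,\ell'\to\infty$, so $\Lambda:=\max(\lambda,\lambda')\to0$. Choose
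integers $t$ with $1/8\le t\Lambda\le1/4$. By \eqref{D}, $D\asymp\lambda/\Lambda$,
$D'\asymp\lambda'/\Lambda$ and $r'^2\ge1/2$. Hence
$\theta'\ge\frac14\min(\sigma'^2/D',\sigma')$, and
$$
\Phi\gtrsim\min\Big(\frac{D^2}{\sigma^2},\ \frac q{q'},\ \frac{D\sigma'}{\sigma^2}\Big).
$$
Eventually $q\ge q'$, so $D\asymp\min(1,\lambda/\lambda')\ge\min(1,\sigma^2/\sigma'^2)$.
Therefore
$$
\frac D\sigma\gtrsim\min\big(e^{\ell},e^{2\ell'-\ell}\big),\qquad
\frac{D\sigma'}{\sigma^2}\gtrsim\min\big(e^{2\ell-\ell'},e^{\ell'}\big).
$$
Both right sides tend to infinity because $\mu_1<2$. Thus $\Phi\to\infty$, which
contradicts \eqref{crit} and proves the claim.

Thirdly, by \eqref{gap} there are points of $\Sigma$ with values $\ell_j$, $q_j$, $j\ge0$, such
that $(\mu_1/\mu)\ell_j\le\ell_{j+1}\le\mu_1\ell_j$. Give a point of $\Sigma$ the index $j$ if
$\ell_j\le\ell<\ell_{j+1}$, and the index $0$ if $\ell<\ell_0$. By the first two steps,
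$|\ln(q/q_j)|$ and $|\ln(q_{j+1}/q_j)|$ are uniformly bounded. If two points have indices
$j<j'$, then $\ell'/\ell\ge(\mu_1/\mu)^{j'-j-1}$. So for any two points
$$
|\ln(q/q')|\lesssim1+|j-j'|\lesssim1+|\ln(\ell/\ell')|,
$$
which is \eqref{log}.
\end{proof}

\section{Examples}

\subsection{Preconditioners built from $A^*A$}

The computations in \cite{HR} use $P=(A^*A+aI)^{-1}A^*$, $a>0$. Here
$q=(\sigma^2+a)^{-1}\asymp1$. By Theorem \ref{t5} the principle is convergent for every
bounded $A$ and every $C\ge1$. The same is true for $P=h\ell^\beta A^*$ with any real
$\beta$ and any sufficiently small $h>0$.

Let $\|A\|\le1$ and $P=|A|^{\alpha-1}U^*$, $\alpha\ge1$, so that $T=|A|^\alpha$. Condition
\eqref{conc} holds with $\phi(\lambda)=\lambda^{1/\alpha}$, and so every $C>1$ may be used.
But $q=\sigma^{\alpha-2}$. Hence, under \eqref{gap}, the principle with $C=1$ is convergent
only for $\alpha=2$.

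\subsection{Deconvolution with smoothing in one direction}

Let $H=L^2(\mathbb R^2)$, $A=(I-\Delta)^{-1}$ and $P=(I-\partial_1^2)^{-1}A^*$. Assumption B
holds for both processes, and $P_0=0$. In the Fourier variable $\omega$,
$$
\sigma=\frac1{1+|\omega|^2},\qquad \lambda=\frac{\sigma^2}{1+\omega_1^2}.
$$
Taking $\omega_1=0$ and then $\omega_2=0$, we see that $\Sigma$ contains
$(\epsilon^3,\epsilon^6)$ and $(\epsilon^2,\epsilon^6)$ for all $\epsilon\in(0,1)$. So
\eqref{conc} fails. By Theorems \ref{t2} and \ref{t3}, for each $C\ge1$ the worst-case error
is unbounded for a generic $y$. For the isotropic choice $P=(I-\Delta)^{-1}A^*$ one has
$T=A^3$, and the principle is convergent for all $C>1$.

\subsection{Monotone operators without preconditioning}

Consider \eqref{dsm} with $P=I$. Let $\langle Ax,x\rangle\ge0$ for all $x$, let
$e^{-tA}\to0$ strongly on $\N^\perp$, and let $R(A)$ be nonclosed. Assumption A holds. There
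are unit vectors $x_j$ with $Ax_j\to0$. Since $\|e^{-sA}x_j-x_j\|\le s\|Ax_j\|$, one gets
$\|R_t\|=t$. By Theorem \ref{t2}, the principle with $C>1$ is convergent if and only if
\begin{equation}\label{an}
\sup_{t>0}t\|Ae^{-tA}\|<\infty .
\end{equation}
For a bounded semigroup, \eqref{an} is equivalent, after complexification, to bounded
analyticity. It is also equivalent to the estimate
$\|(\zeta+A)^{-1}\|\lesssim|\operatorname{Im}\zeta|^{-1}$ for $\operatorname{Re}\zeta>0$
\cite[Theorem II.4.6]{EN}. So a sectorial condition of the kind assumed in \cite{P,PH} is
necessary here.

For instance, let $(Au)(x)=\int_0^xu(s)\,ds$ in $L^2(0,1)$. Then
$\langle Au,u\rangle=\frac12(\int_0^1u)^2\ge0$, the spectrum of $A$ is $\{0\}$, and $A^*$ is
injective. A bounded semigroup tends strongly to zero if its generator has countable
spectrum on the imaginary axis and the adjoint generator has no eigenvalue there
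\cite[Theorem V.2.21]{EN}. Hence $e^{-tA}\to0$ strongly. For real $\tau\ne0$,
$$
\big(A(i\tau+A)^{-1}u\big)(x)=\frac1{i\tau}\int_0^xe^{i(x-s)/\tau}u(s)\,ds .
$$
This operator equals $I-i\tau(i\tau+A)^{-1}$ and has norm $\|A\|/|\tau|$, which is unbounded
as $\tau\to0$. So \eqref{an} fails. Differentiation of noisy data by this flow, stopped by
the discrepancy principle, has unbounded worst-case error for a generic $y$.

\section{Concluding remark}

In finite rank every preconditioner satisfying Assumption B is compatible with the
discrepancy principle for $C>1$. In infinite rank compatibility is a real restriction on
$P$, and increasing the constant $C>1$ does not remove it. Under Assumption A it is
decided by the single number $\kappa$, which depends neither on the data nor on the
solution. The same number controls the constant in \eqref{oracle} for the matrices
obtained by discretization.

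\end{document}
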